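# Adaptive Learning Rates for Online Exponentiated Gradient: Polynomial Time for Log-Linear Models, Tower Time for Max-Margin Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The online exponentiated gradient (EG) algorithm trains log-linear and max-margin models by updating one block of dual variables at a time. Collins et al. (2008) proved polynomial convergence bounds for a fixed learning rate. For their experiments they described a different rule: each example keeps its own rate, which is halved until the objective improves and then multiplied by 1.05. We determine the worst-case behavior of this rule. As stated, it can fail to converge on a max-margin problem with one example. An Armijo sufficient-decrease test restores convergence, and for log-linear models it gives a running time polynomial in the problem parameters and $\log(1/\varepsilon)$. For max-margin models the worst-case time is finite but not elementary. We construct problems with two examples that the fixed-rate algorithm solves in $\mathrm{poly}(K)$ steps, while the adaptive algorithm needs a tower of exponentials of height $K$ to reach half of the optimal value. The objective is a convex quadratic, the initial point is uniform, and no learning rate falls below an inverse polynomial.

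**Keywords:** exponentiated gradient, line search, max-margin models, log-linear models, lower bounds

## 1. Introduction

The duals of regularized log-linear and max-margin learning are convex problems over a product of simplices, one for each training example. The online EG algorithm picks an example and applies a multiplicative update (Kivinen and Warmuth, 1997) to its simplex. Collins et al. (2008) showed that a small fixed learning rate gives accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps for log-linear models and $O(1/\varepsilon)$ steps for max-margin models.

In Section 7 of their paper they replace the fixed rate by a backtracking rule that runs separately for each example. The change looks harmless. Every step still improves a convex objective, and backtracking stops once it reaches a rate of the order that the theory prescribes. We ask how much of the convergence guarantee survives. Our main results are the following.

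- The rule as stated can cycle forever on a max-margin problem with one example, one feature and six labels.
- With an Armijo test, it converges on every log-linear problem in polynomial time, with a $\log^3(1/\varepsilon)$ dependence on the accuracy.
- With an Armijo test, it also converges on every max-margin problem, within a number of steps bounded by a tower function of the problem parameters.
- A tower is necessary, with or without the Armijo test. Two examples suffice, and they may be visited randomly or cyclically.

The last result is the central one. No bound made of a fixed number of exponentials holds for this monotone first-order method, even on convex quadratics.

Section 2 recalls the dual problems and Section 3 defines the algorithm. Section 4 states the results, Section 5 gives the lower-bound construction, and Section 6 discusses related work. The longer proofs are in the appendices.

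## 2. The Dual Problems

There are $n$ examples and a finite label set $\mathcal Y$. Label $y$ of example $i$ has a feature difference $\mathbf g_{i,y}$ and a loss $b_{i,y}\ge0$, both zero for the correct label. The dual variables $\mathbf u=(\mathbf u_1,\dots,\mathbf u_n)$ are distributions over $\mathcal Y$. Given a regularization constant $C>0$, put $\mathbf w(\mathbf u)=\sum_{i,y}u_{i,y}\mathbf g_{i,y}$ and
$$Q_{\rm MM}(\mathbf u)=-\mathbf b\cdot\mathbf u+\frac{\|\mathbf w(\mathbf u)\|^2}{2C},\qquad Q_{\rm LL}(\mathbf u)=\sum_{i,y}u_{i,y}\log u_{i,y}+Q_{\rm MM}(\mathbf u).$$
The usual log-linear dual has $\mathbf b=0$, but we allow any $\mathbf b$. We write $\mathbf u^*$ for a minimizer, $D$ for KL divergence, and $|A|_\infty=\max_{i,y}\|\mathbf g_{i,y}\|^2/C$.

Our point of comparison is Theorem 2 of Collins et al. (2008). From the uniform point $\mathbf u^1$, randomized online EG with fixed rate $1/|A|_\infty$ satisfies
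$$\mathbf E\,Q_{\rm MM}(\mathbf u^{T+1})-Q_{\rm MM}(\mathbf u^*)\le\frac nT\Big(n|A|_\infty\log|\mathcal Y|+Q_{\rm MM}(\mathbf u^1)-Q_{\rm MM}(\mathbf u^*)\Big).\tag{1}$$

## 3. The Adaptive EG Algorithm

A *trial* on example $i$ with rate $\eta$ is the point $\mathbf u'$ with $u'_{i,y}\propto u_{i,y}e^{-\eta\nabla_{i,y}}$ and all other blocks unchanged. Here $\nabla=\nabla Q(\mathbf u)$. The *linear gain* of the trial is $G=\nabla\cdot(\mathbf u-\mathbf u')$. Throughout, $\rho=21/20$.

> **Inputs:** An objective $Q$, a rate $\eta^{\rm ini}>0$, a constant $c\in[0,1/2]$.
>
> **Initialization:** Every $\mathbf u_i$ is uniform, and every stored rate $\eta_i$ equals $\eta^{\rm ini}$.
>
> **Algorithm:** At each step, visit an example $i$. If $\nabla_{i,y}$ does not depend on $y$, do nothing. Otherwise:
>
> - Halve $\eta_i$ as often as needed for the trial with rate $\eta_i$ to satisfy $Q(\mathbf u)-Q(\mathbf u')>cG$.
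> - Replace $\mathbf u$ by $\mathbf u'$, and $\eta_i$ by $\rho\eta_i$.

*Figure 1: Adaptive online EG. The rule of Collins et al. (2008) is $c=0$. Taking $c>0$ gives an Armijo test.*

In *random order*, examples are chosen independently and uniformly. Arithmetic is exact. Multiplying $Q_{\rm MM}$ by a positive constant, through $\mathbf b$ and $C$, and dividing $\eta^{\rm ini}$ by that constant leaves the run unchanged. In counterexamples we may therefore choose $\eta^{\rm ini}$ freely.

## 4. Convergence Results

### 4.1 Main Results

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

**Theorem 1** *Fix $\eta^{\rm ini}>0$. For every sufficiently large power of two $K$, there is a max-margin problem with $n=2$ and $Q_{\rm MM}(\mathbf u^*)\le-1$, in which $|A|_\infty$, $\|\mathbf b\|_\infty$ and $\log|\mathcal Y|$ are at most $K^{O(1)}$, with the following property. For any $c\in[0,1/2]$, the algorithm in Figure 1 satisfies*
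$$Q_{\rm MM}(\mathbf u^t)\ge\tfrac12Q_{\rm MM}(\mathbf u^*)\qquad\text{for all }t\le\mathrm{tow}(K).$$
*This holds in cyclic order, and with probability $1-O(1/K)$ in random order.*

By Eq. 1, the fixed-rate algorithm solves the same problem to expected accuracy $\varepsilon$ in $K^{O(1)}/\varepsilon$ steps. The next two theorems show that the worst-case time is infinite for $c=0$ and finite for $c>0$.

**Theorem 2** *Let $c=0$. For every $\eta^{\rm ini}$ there is a max-margin problem with one example, one feature and six labels such that $Q_{\rm MM}(\mathbf u^*)<0$ and $Q_{\rm MM}(\mathbf u^t)\ge\frac34Q_{\rm MM}(\mathbf u^*)$ for all $t$.*

**Theorem 3** *Let $c>0$, and let $M\ge2$ be an upper bound on $n$, $|\mathcal Y|$, $|A|_\infty$, $\|\mathbf b\|_\infty$, $\eta^{\rm ini}$, $1/\eta^{\rm ini}$, $1/c$ and $1/\varepsilon$. Suppose each example receives at least $t/(2n)$ of the first $t$ visits for every $t\ge M$. Then the algorithm reaches accuracy $\varepsilon$ on $Q_{\rm MM}$ within $\mathrm{tow}\big(2^{2^{O(M)}}\big)$ steps.*

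In random order the hypothesis holds almost surely for some $M$, so the objective converges to its optimum almost surely. The log-linear case is very different.

**Theorem 4** *Let $c>0$ and $\varepsilon\le1/2$. In random order, the expected number of steps needed to reach accuracy $\varepsilon$ on $Q_{\rm LL}$ is at most $P\log^3(1/\varepsilon)$. Here $P$ is a polynomial in $n$, $\log|\mathcal Y|$, $|A|_\infty$, $\|\mathbf b\|_\infty$, $\eta^{\rm ini}$, $1/\eta^{\rm ini}$ and $1/c$.*

Theorem 4 also gives a repair for max-margin training. Run the algorithm on $\sum u_{i,y}\log u_{i,y}+Q_{\rm MM}/\beta$ with $\beta=\varepsilon/(1+n\log|\mathcal Y|)$. Accuracy $1/2$ for this objective implies accuracy $\varepsilon$ for $Q_{\rm MM}$, and is reached in polynomial expected time.

| | Fixed rate (Collins et al., 2008) | Adaptive rates, $c>0$ |
|---|---|---|
| $Q_{\rm LL}$ | $\mathrm{poly}\cdot\log(1/\varepsilon)$ | $\mathrm{poly}\cdot\log^3(1/\varepsilon)$ |
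| $Q_{\rm MM}$ | $\mathrm{poly}/\varepsilon$ | tower lower and upper bounds |

*Table 1: Worst-case number of steps.*

Theorem 1 is proved in Section 5. Theorems 2, 3 and 4 are proved in Appendices B, C and D.

### 4.2 When a Trial Is Accepted

Let $\mathbf u_i(s)$ be the trial distribution at rate $s$, and let $\Delta\mathbf w=\mathbf w(\mathbf u')-\mathbf w(\mathbf u)$. Direct calculation gives
$$G=\frac{D[\mathbf u_i\|\mathbf u_i']+D[\mathbf u_i'\|\mathbf u_i]}{\eta}=\int_0^\eta\mathrm{Var}_{\mathbf u_i(s)}(\nabla_i)\,ds.\tag{2}$$
Also $Q(\mathbf u)-Q(\mathbf u')=G-B_Q$. The Bregman divergence $B_Q$ equals $\|\Delta\mathbf w\|^2/(2C)$ for $Q_{\rm MM}$, and has the additional term $D[\mathbf u_i'\|\mathbf u_i]$ for $Q_{\rm LL}$. Thus a trial is accepted whenever $2B_Q<G$. For $c>0$, every accepted trial satisfies
$$\|\Delta\mathbf w\|^2/(2C)\le G\le\big(Q(\mathbf u)-Q(\mathbf u')\big)/c.\tag{3}$$
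Pinsker's inequality gives $B_Q\le(1+|A|_\infty)\eta G$. Hence no rate falls below
$$\eta_{\min}=\min\{\eta^{\rm ini},\,1/(4+4|A|_\infty)\}.$$
Near a vertex, much larger rates are accepted.

**Lemma 1** *For $Q_{\rm MM}$ with $C=1$, a trial is accepted if, for some vector $\mathbf g$,*
$$\eta\sum_y\max(u_{i,y},u'_{i,y})\,\|\mathbf g_{i,y}-\mathbf g\|^2<1.$$

**Proof:** Write $\Delta\mathbf w=\sum_y(u'_{i,y}-u_{i,y})(\mathbf g_{i,y}-\mathbf g)$. Apply Cauchy–Schwarz, the inequality $(p-q)^2/\max(p,q)\le(p-q)\log(p/q)$, and Eq. 2. This gives $\|\Delta\mathbf w\|^2<G$. □

## 5. The Tower Lower Bound

### 5.1 Overview

Suppose one example rests near a vertex that is optimal given the other example. All its trials succeed, so after $v$ visits its rate is about $\rho^v$. The log-probabilities of its other labels are then of order $-\rho^v$.

When the other example moves, those labels become useful again. We place a *brake* on the way to them: a face of the simplex on which large trials fail. Crossing this face takes a number of visits exponential in $v$. Meanwhile the other example rests, and then the roles reverse. Each exchange adds one exponential.

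The main difficulty is that a brake stops working if a step lands extremely close to the minimizer on its face. We exclude this arithmetically, since all rates have the form $\rho^v2^h$. The argument needs the dynamics on the face to be almost linear, which we arrange using additional *pilot* labels. One step on entering the brake remains uncontrolled, so each brake has two coordinates that no single step can both cancel.

We use Theorem 3.1 of Baker (1975): a nonzero integer combination of logarithms of fixed algebraic numbers, with coefficients bounded by $N\ge2$, has absolute value at least $N^{-O(1)}$. It follows that, for some constant $B\ge1$,
$$|1-\rho^v2^h|\ge(v+1)^{-B}\qquad\text{for all integers }v\ge1\text{ and }h.\tag{4}$$

### 5.2 The Training Set

Take $C=\eta^{\rm ini}=1$, and set
$$\delta=1/K,\quad\gamma=K^{-1/4},\quad L=K^3,\quad\kappa=1/(20B),\quad\Lambda_{-1}=K^{100},\quad\Lambda_0=K^{\lceil300/\kappa\rceil}.$$
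Asymptotic notation refers to $K\to\infty$, uniformly over stages and steps.

The examples are numbered 0 and 1. There are stages $k=0,\dots,3K$, and stage $k$ belongs to example $k\bmod2$. Let $a_0=0$ and $a_k=a_{k-1}+L-kK$.

Take orthonormal vectors $\mathbf e$, $\mathbf d_0,\mathbf d_1$, and $\mathbf e_{k,1},\mathbf e_{k,2}$ for each stage. A label of example $i$ has a *position* $a$. Its feature difference is $(-1)^ia\,\mathbf e$ plus an auxiliary part. Stage $k$ supplies three groups of labels, each with an interval called its *cell*. In the table, $s_1,s_2$ range over $\pm1$.

| Group | Position | Cell | Auxiliary parts of the labels |
|---|---|---|---|
| $R_k$ (rest) | $a_k$ | $[(k-1)K,\ kK+\frac12]$ | one plain label: $0$; four pilots: $\delta(\mathbf d_i+2s_1\mathbf e_{k,1}+2s_2\mathbf e_{k,2})$ |
| $S_k$ (brake) | $a_k+\delta$ | $[kK+\frac12,\ kK+\frac32]$ | four labels: $\delta(s_1\mathbf e_{k,1}+2s_2\mathbf e_{k,2})$ |
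| $T_k$ (trigger) | $a_k+1$ | $[kK+\frac32,\ (k+1)K]$ | one label: $0$ |

Example 1 also has a first group $T_{-1}$. It consists of one label with zero feature difference, and its cell ends at $0$.

Order each example's groups by position. All labels in a group have the same loss, which is zero for the first group. If consecutive groups have positions $a<a'$ and their cells meet at $\theta$, their losses satisfy $b'-b=(a'-a)(L-\theta)$. Thus $0\le b\le La$, and each example has a label that can serve as the correct one.

We have $|A|_\infty=O(K^8)$ and $\eta_{\min}\ge K^{-9}$. Loss is not an affine function of position on the labels without auxiliary parts, so no visit is skipped.

### 5.3 State Variables

For example $i$, let $m(F)$ be the mass of a group $F$, let $\pi_k$ be the mass of the pilots in $R_k$, and let $p_i$ be the mean position. The example is *at* $a$ if $|p_i-a|\le3\delta$. Its *pull* is
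$$\xi=L-p_i+p_{1-i}.$$
An example at $a_k$ has pull $kK+O(\delta)$, $kK+1+O(\delta)$, or $(2-o(1))L$ when the other example is at $a_{k-1}$, $a_{k-1}+1$, or $a_{k+1}$, respectively.

Each example has a *clock* $H$ and a *mean pull* $\bar\xi$. An update with rate $\eta$ replaces them by $H+\eta$ and $(H\bar\xi+\eta\xi)/(H+\eta)$. Initially $(H,\bar\xi)$ is $(\Lambda_0,1)$ for example 0 and $(\Lambda_{-1},K)$ for example 1. By induction $\eta_i\le H/20$. Hence a trial moves $\bar\xi$ at most $1/21$ of the way to $\xi$.

The distributions within groups are described by a number $z$ for each example and a pair $\mathbf x_k=(x_{k,1},x_{k,2})$ for each stage. A pilot has $\frac14\exp(-z+2s_1x_{k,1}+2s_2x_{k,2})$ times the mass of its plain label. Masses within $S_k$ are proportional to $\exp(s_1x_{k,1}+2s_2x_{k,2})$. EG preserves this form, with
$$z'=z+\eta\delta^2\sum_k\pi_k,\qquad x'_{k,r}=x_{k,r}-\eta\delta^2\big(2\pi_k\tanh2x_{k,r}+r\,m(S_k)\tanh rx_{k,r}\big).\tag{5}$$
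The sum is over the stages of the visited example. We write $|\mathbf x_k|=\max_r|x_{k,r}|$.

Initially $z=\log\Lambda_0$ and $x_{k,r}=\log(1+1/\Lambda_0)$. Give a group with position $a$ and loss $b$ an unnormalized initial mass that is a power of two within a factor 2 of $\exp(H(b-a(L-\bar\xi)))$.

All initial probabilities are then rational, with a common denominator of $K^{O(1)}$ bits. Replace each label by identical copies, as many as its numerator. Now the initial point is uniform and $\log|\mathcal Y|=K^{O(1)}$. The total mass of the copies evolves exactly as the mass of the original label, so we continue to work with the original labels.

Auxiliary parts contribute at most $9\delta^2$ in absolute value to any gradient entry. For consecutive groups $F,F'$ with positions $a<a'$ and cells meeting at $\theta$, an update therefore changes $\log(m(F')/m(F))$ by
$$\eta(a'-a)(\xi-\theta)\pm18\delta^2\eta.\tag{6}$$

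**Lemma 2** *The groups whose cells are at distance at least $\gamma$ from $\bar\xi$ have total mass at most $e^{-H/K^2}$. This also holds at trial points.*

**Proof:** Summing Eq. 6 gives $\log(m(F')/m(F))=H(a'-a)(\bar\xi-\theta)\pm(18\delta^2H+2)$. Compare each such group with its neighbor in the direction of $\bar\xi$, and use $a'-a\ge\delta$ and $H\ge K^{100}$. □

We call such groups *negligible*. Their mass remains $o(1)$ after multiplication by any fixed polynomial in $H$.

The *load* of an example is $\eta_i\delta^2e^{-z}$. Stage $k$ is *fresh* if every visit so far has multiplied each $x_{k,r}$ by a factor in $[3/4,1]$. By Eq. 5, a visit that starts with $R_k$ and $S_k$ negligible preserves freshness.

**Lemma 3** *Suppose a visit starts with stage $k$ fresh and load at most $1/20$. Let $\eta$ be the accepted rate.*

*(a) If $\eta_i\delta^2m(S_k)=o(1)$, each $x_{k,r}$ is multiplied by a factor between $3/4$ and $\exp(-3.9\eta\delta^2\pi_k)$. The corresponding statement holds for every trial.*

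*(b) If $m(R_k)=1-o(1)$, the new load is at most $1/20$.*

*(c) In a trial with $|\mathbf x_k'|=o(1)$, the labels of $R_k$ contribute at most $0.46$ to the expression in Lemma 1, taking $\mathbf g$ to be the vector of the plain label.*

**Proof:** We have $\pi_k=(1+o(1))m(R_k)e^{-z}$. Part (a) follows from Eq. 5. For (b), put $q=\eta\delta^2e^{-z}\le1/20$. The new load is at most $\rho qe^{-0.99q}\le\frac1{20}\rho e^{-0.0495}<\frac1{20}$. For (c), each of the four pilots has mass at most $(1+o(1))e^{-z}/4$ before and after the trial, and squared distance $9\delta^2$ from $\mathbf g$. □

### 5.4 The Four Phases

Let $v$ be the number of visits that an example has received so far. We distinguish three states.

**Definition.** The example is *settled at stage $k$ from level $\Lambda\ge K^{100}$* if stage $k$ is fresh, the load is at most $1/20$, and
$$(k-1)K-1\le\bar\xi\le kK,\qquad m(R_k)\ge e^Km(T_{k-2}),\qquad H\le K\Lambda.$$

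It is *charged at stage $k$* if stage $k$ is fresh, the load is at most $1/20$, and
$$\bar\xi=kK+o(1),\qquad\eta_i=(1-o(1))H/20,\qquad\Lambda_0\le H=\rho^{(1+o(1))v},\qquad|\mathbf x_k|\le H^{-3}.$$

It is *caught at stage $k$ with level $\Lambda\ge\Lambda_0$* if
$$m(S_k)\ge1-1/\Lambda,\qquad\bar\xi\le kK+1+o(1),\qquad\Lambda\le H\le\sqrt K\Lambda,$$
$$\Lambda^{-20}\le|\mathbf x_k|\le1/\Lambda,\qquad\delta^2e^{-z}\le2/\Lambda,\qquad\eta_i\ge1,\qquad v\le30\log\Lambda.$$

The following lemmas take one example through a full cycle. Each is proved by induction over visits, so its conclusions hold for as long as its hypotheses have held. The proofs are in Appendix A.

**Lemma 4 (Charging)** *Suppose an example is settled at stage $k$ from level $\Lambda$, and the other example stays at $a_{k-1}$. Then the example stays at $a_k$, and is charged whenever $v\ge\Lambda^2$.*

**Lemma 5 (Capture)** *Suppose an example is charged at stage $k$ with clock $\Lambda$. During its next at most $2\log_2K$ visits, let the other example have a constant position in $[a_{k-1}-3\delta,a_{k-1}+1+3\delta]$. During the following 25 visits, let the other example be at $a_{k-1}+1$. Then the example stays at $a_k$, and is caught with level $\Lambda$ with at least two of these visits remaining. At the remaining visits its pull lies in $[kK+\frac12+\frac\gamma2,\ kK+1+o(1)]$.*

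**Lemma 6 (Braking)** *Suppose an example is caught at stage $k$ with level $\Lambda$, and put $J=\lfloor\Lambda^\kappa\rfloor$. Suppose its pull lies in $[kK+\frac12+\frac\gamma2,\ 2L]$ at its next $J$ visits. Suppose also that either its stored rate is 1, or its pull at the first two of these visits is at most $kK+1+o(1)$. Then throughout these visits the example stays at $a_k$, with $m(S_k)\ge1-2/\Lambda$ and $\bar\xi\le kK+1+o(1)$. At the end, $\eta_i\le2\Lambda^{1/4}$ and $H\le2\sqrt K\Lambda$.*

After these $J$ visits, call the first time at which $m(T_k)\ge\delta$ the *release* of stage $k$.

**Lemma 7 (Transit)** *After the visits of Lemma 6, suppose the other example stays at $a_{k+1}$. Then:*

*(a) The example is at $a_k$ before release. At release its position lies in $[a_k-3\delta,a_k+1+3\delta]$.*

*(b) It is at $a_k+1$ after each of its first $10\log_2K$ visits following release.*

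*(c) Its position then stays in $[a_k+1-3\delta,a_{k+2}+3\delta]$, and its clock stays below $K\Lambda$, until it becomes settled at stage $k+2$ from level $\Lambda$.*

### 5.5 Proof of Theorem 1

We need two properties of the visiting order.

1. For every $t\ge K$, each example receives at least $t/3$ of the first $t$ visits.
2. After each of the first $K$ releases, the released example is visited within the next $2\log_2K$ steps. The other example is visited at least 25 times in the $8\log_2K$ steps after those.

Cyclic order has both properties. In random order, the first fails with probability $e^{-\Omega(K)}$ by Hoeffding's inequality. Releases are stopping times, so the second fails with probability at most $K(K^{-2}+K^{-7})$.

For $k\ge0$, let $\Lambda_{k+1}$ be the clock of the owner of stage $k+1$ at the release of stage $k$, and put $J_k=\lfloor\Lambda_k^\kappa\rfloor$. We prove the following for $k=0,\dots,K$:

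> $J_k\ge3\Lambda_{k-1}^2$, and there is a time at which the owner of stage $k$ has just completed its $J_k$ braking visits and the other example is charged at stage $k+1$.

Initially example 0 is caught at stage 0 with level $\Lambda_0$ and stored rate 1. Example 1 is settled at stage 1 from level $\Lambda_{-1}$. Lemmas 4 and 6 keep them at $a_0$ and $a_1$, so each lemma maintains the other's hypotheses. When braking ends, example 1 has had at least $J_0/3\ge\Lambda_{-1}^2$ visits. It is therefore charged.

Assume the claim for some $k<K$. Let $i$ own stage $k$, and let $j$ be the other example. Until release, Lemma 7 applies to $i$ and Lemma 4 to $j$. Since $j$ has had at least $J_k/3$ visits,
$$\Lambda_{k+1}\ge\rho^{(1-o(1))J_k/3}\ge e^{J_k/100}.\tag{7}$$
As $\Lambda_k\le(J_k+1)^{1/\kappa}$, this gives $J_{k+1}\ge3\Lambda_k^2$.

After release, property 2 and Lemma 7(a,b) supply the hypotheses of Lemma 5. So $j$ is caught with level $\Lambda_{k+1}$, and Lemma 6 applies to its next $J_{k+1}$ visits. The required bounds on its pull come first from Lemma 5, then from Lemma 7(b,c), and then from Lemma 4 once $i$ has settled. Throughout, $j$ stays at $a_{k+1}$, which is the hypothesis needed for $i$.

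When this braking ends, $i$ has had at least $J_{k+1}/3\ge\Lambda_k^2$ visits. Each added at least $K^{-9}$ to its clock, which therefore exceeds $K\Lambda_k$. By Lemma 7(c) it has settled, and by Lemma 4 it is charged. This completes the induction.

Put $\sigma_k=\kappa J_k/200$. Eq. 7 gives $\sigma_{k+1}\ge\frac\kappa{200}(e^{2\sigma_k}-1)\ge2^{\sigma_k}$, so $J_K\ge\mathrm{tow}(K)$. At the time given by the claim for $k=K$, both positions are at most $(K+1)L$. Hence
$$-Q_{\rm MM}(\mathbf u)\le\mathbf b\cdot\mathbf u\le2(K+1)L^2.$$
On the other hand, putting all mass on the plain labels of $R_{3K}$ and $R_{3K-1}$ shows that $-Q_{\rm MM}(\mathbf u^*)\ge(6-o(1))KL^2$. The objective is monotone, so the theorem follows. □

## 6. Related Work

The condition $B_Q\le\tau D$ of Collins et al. (2008) is now known as relative smoothness (Bauschke et al., 2017; Lu et al., 2018). Gao et al. (2020) analyze randomized block methods under it with prescribed rates. Later algorithms for these duals include those of Zhang et al. (2010), Lacoste-Julien et al. (2013) and Le Priol et al. (2018). All have polynomial guarantees, so Theorem 1 concerns the learning-rate rule rather than the difficulty of the problem.

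Raising a rate after success and cutting it after failure is the "bold driver" heuristic (Battiti, 1989). For Euclidean coordinate descent, Nesterov (2012) shows that a per-coordinate backtracking scheme retains the usual rate up to constants. For EG with an Armijo search, Auslender and Teboulle (2006) and Li and Cevher (2019) prove convergence under regularity assumptions. Their searches update all variables together and restart from a fixed trial rate. Theorems 3 and 4 allow a separate, unbounded rate for each block.

The slow recovery of a suppressed coordinate is a known source of lower bounds. Chen et al. (2024) show that Bregman methods can stall arbitrarily long, on convex problems from starting points near the boundary and on nonconvex problems from interior points. Cai et al. (2024) use the same lack of forgetfulness against last iterates in zero-sum games.

The closest constructions are those of Panageas et al. (2023) and Anagnostides et al. (2026), in which two players alternately delay each other. Our construction shares that outline. Anagnostides et al. obtain $2^{\Omega(m\log m)}$ steps for multiplicative weights in $m\times m$ potential games, and a doubly exponential bound for fictitious play with many players. Their objectives are nonconvex. For $Q_{\rm MM}$, Eq. 1 rules out such behavior at the prescribed fixed rate. We know of no earlier non-elementary lower bound for EG on a convex problem.

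The search for a quiet window in Appendix C is the usual energy-increment argument behind regularity lemmas.

## 7. Conclusion

Collins et al. (2008) suggested comparing log-linear and max-margin models by the cost of optimizing them. Under their learning-rate rule with an Armijo test, the worst-case costs are polynomial and non-elementary respectively. A log-linear update with a small rate contracts old log-probabilities, while a max-margin update retains them in full.

Our instances are deliberately constructed and use exact arithmetic, so they do not contradict the good performance observed in practice. Two questions remain open. The tower heights in Theorems 1 and 3 are far apart. Also, Lemma 5 does not cover the alternative acceptance test $\eta B_Q\le D[\mathbf u_i'\|\mathbf u_i]$.

## Appendix A. Proofs of Lemmas 4–7

**Proof of Lemma 4.** Inductively, $\bar\xi\in[(k-1)K-1,kK+o(1)]$ and $m(T_{k-2})\le e^{-K}$. All groups other than $T_{k-2}$ and $R_k$ are then negligible. The example is at $a_k$, and its pull is $kK+O(\delta)$. By Eq. 6, a trial with rate $\eta$ increases $\log(m(R_k)/m(T_{k-2}))$ by at least $\eta L$. This maintains both inductive conditions. Lemma 3 maintains freshness and the bound on the load.

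After a visit with accepted rate $\eta$, the contribution of $T_{k-2}$ to Lemma 1 at the next visit is $O(\eta L^2e^{-K-\eta L})=o(1)$. Negligible groups contribute $o(1)$, and $R_k$ contributes at most $0.46$. So from the second visit after settling, every first trial is accepted.

At most $K^{10}\Lambda+1$ visits precede that one, since $\eta_{\min}\ge K^{-9}$. For $v\ge\Lambda^2$ this is $o(v)$, and hence $\eta_i=\rho^{(1-o(1))v}$. Summing the geometric sequence of rates gives $H=(20+o(1))\eta_i\ge\Lambda_0$. The clock at settling is $o(H/K)$, so $\bar\xi=kK+o(1)$.

At settling, $z\le\log\Lambda_0+\delta^2K\Lambda\le\Lambda=o(v)$. Afterwards, pilots of other stages add $o(1)$ to $z$ per visit. Eq. 5 and Lemma 3(a) therefore give $|\mathbf x_k|\le\exp(-3.9z+o(v))$. The load bound gives $e^{-z}\le K^2/\eta_i$. Thus $|\mathbf x_k|\le H^{-3.9+o(1)}\le H^{-3}$. □

**Proof of Lemma 5.** Put $\theta=kK+\frac12$ and $m=m(S_k)$. At all points considered, including trials, $\bar\xi\in[kK-o(1),kK+1+o(1)]$. So all groups except $R_k$ and $S_k$ are negligible, and the example is at $a_k$. Also $H\le\rho^{2\log_2K+25}\Lambda\le\sqrt K\Lambda$.

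During the first set of visits the pull is $\xi^\circ+O(\delta)$ for a constant $\xi^\circ$. If $\xi^\circ<\theta+\gamma$, then during these visits
$$\bar\xi\le\theta+2\gamma-(\tfrac12-o(1))\rho^{-2\log_2K}\le\theta-\gamma,$$
because $\rho^{-2\log_2K}\ge K^{-0.15}$. Consequently every visit is of one of two kinds. Either $S_k$ is negligible before and after each trial, or the pull is at least $\theta+\gamma/2$ at this and all remaining visits. In the second case, Eq. 6 shows that a trial increases $\log(m(S_k)/m(R_k))$ by at least $\eta/K^2$.

We show by induction that every first trial is accepted until $m\ge1-1/\Lambda$. Under the induction hypothesis its rate is at least $\Lambda/21$. Thus a first trial starting with $m>1/\Lambda$ ends with $m'\ge1-1/(2\Lambda)$. All earlier visits therefore started with $m\le1/\Lambda$, and Lemma 3(a,b) applied to them. So stage $k$ is fresh, the load is at most $1/20$, and $|\mathbf x_k|\le\Lambda^{-3}$. Eq. 5 gives $|\mathbf x_k'|\le\Lambda^{-2}$.

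If $m,m'\le2/\Lambda$, then $S_k$ contributes $o(1)$ to Lemma 1, and the trial is accepted by Lemma 3(c). Otherwise $m'-m\ge1/(2\Lambda)$. Since $e^{-z}\le2K^2/\Lambda$, this example's auxiliary part of $\mathbf w$ has norm $O(K/\Lambda)$ before and after the trial. Therefore
$$G\ge\tfrac12\delta\gamma(m'-m)-O(K^2/\Lambda^2),\qquad\|\Delta\mathbf w\|^2\le2\delta^2(m'-m)^2+O(K^2/\Lambda^2).$$
So $\|\Delta\mathbf w\|^2<G$, and the trial is again accepted.

Each of these steps moves $\bar\xi$ a fraction $1/21-o(1)$ of the way to the pull. Since $\rho^{-20}<0.38$, Lemma 2 shows that $m\ge1-1/\Lambda$ is reached by the twentieth of the final 25 visits. At the first such time, $v\le30\log\Lambda$.

Only the lower bound on $|\mathbf x_k|$ remains. Every visit except possibly the last multiplied both coordinates by at least $3/4$. By Eq. 5, the last multiplied $x_{k,r}$ by
$$\mu_r=1-4\eta\delta^2\pi_k-r^2\eta\delta^2m+o(1),\qquad\text{where }4\eta\delta^2\pi_k\le0.21.$$
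Thus $4\mu_1-\mu_2\ge2$, so $\max_r|\mu_r|\ge2/5$. It follows that $|\mathbf x_k|\ge\frac25(3/4)^{30\log\Lambda}/(2\Lambda_0)\ge\Lambda^{-20}$. □

**Proof of Lemma 6.** Let $\ell=\log(m(S_k)/m(R_k))$. By Eq. 6, a trial increases $\ell$ by at least $\eta/K^2$. We prove three statements by induction over the $J$ visits.

1. At every trial point, $\bar\xi\le kK+1+o(1)$, and the mass outside $S_k$ is at most $e^{-\ell}+e^{-\Lambda/K^2}\le2/\Lambda$.
2. At the start of the visit, $\exp(-\Lambda^{1/10})\le|\mathbf x_k|\le\Lambda^{-1/4}$.
3. If the visit starts with $\ell\ge\Lambda^{1/5}$, its accepted rate is at most $3K^2$.

*Statement 1.* An accepted rate above $\Lambda^{1/4}$ makes $\ell\ge\Lambda^{1/5}$ from then on. By statement 3, all earlier accepted rates except the first are therefore at most $\rho\Lambda^{1/4}$. From the third visit on, trial rates are at most $2\Lambda^{1/4}$, and the total movement of $\bar\xi$ is $O(JL\Lambda^{-3/4})=o(1)$. The hypothesis on the first two visits handles those. Also $\bar\xi\ge kK$, so Lemma 2 gives the bound on the mass.

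*Statement 2.* If the example's distribution is conditioned on $S_k$, the objective equals a term independent of $\mathbf x_k$ plus
$$E=\tfrac12\delta^2(\tanh^2x_{k,1}+4\tanh^22x_{k,2}).$$
Gradient entries are $O(K^8)$. So if $\nu,\nu'$ are the masses outside $S_k$ before and after a trial,
$$Q(\mathbf u')-Q(\mathbf u)=E'-E+O(K^8)(\nu+\nu').\tag{8}$$
Accepted steps decrease $Q$. Hence $E\le O(\Lambda^{-2})+O(JK^8/\Lambda)\le\Lambda^{-4/5}$, which gives the upper bound.

By Eq. 5, a trial now multiplies $x_{k,r}$ by
$$1-\eta\delta^2r^2\big(1+O(\Lambda^{-1/2})\big).\tag{9}$$
Since $K$ and $r$ are powers of two, $\eta\delta^2r^2=\rho^v2^h$ for an integer $h$, with $v+1\le2\Lambda^\kappa$. Eq. 4 gives $|1-\eta\delta^2r^2|\ge\Lambda^{-1/10}$. This also holds when $v=0$, because then $\eta\le1$. Each multiplier therefore has absolute value at least $\Lambda^{-1/9}$, and
$$|\mathbf x_k|\ge\Lambda^{-20-J/9}\ge\exp(-\Lambda^{1/10}).$$

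*Statement 3.* If $\eta>3K^2$, both multipliers in Eq. 9 are below $-1.9$. Then $E'-E\ge E\ge\frac14\delta^2\exp(-2\Lambda^{1/10})$. When $\ell\ge\Lambda^{1/5}$, this exceeds the error term in Eq. 8. The trial increases $Q$ and is rejected.

The final bounds on $\eta_i$ and $H$ follow from the bounds on the accepted rates. □

**Proof of Lemma 7.** First consider visits that start with $m(R_{k+2})<\delta$ and $\bar\xi\le(k+2)K$. By Lemma 2 they in fact start with $\bar\xi\le(k+1)K+\gamma$. The position is $a_k+o(L)$, so a trial increases $\bar\xi$ by $(2-o(1))L\eta/(H+\eta)$.

The first such move is $o(1)$. Each later move is at most $1.06$ times the preceding accepted move. If $X$ is the distance traveled by $\bar\xi$ since braking ended, the next move is therefore at most $0.06X+o(1)$.

In particular $\bar\xi$ cannot jump over the cell of $T_k$, and release occurs with $X\le2$. This proves (a). After $10\log_2K$ further visits, $X+1\le3\cdot1.06^{10\log_2K}\le3K^{0.85}$. So $R_{k+2}$ is still negligible.

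From capture until this time, Lemma 1 accepts every trial with $\eta\le2/5$, since all labels of $R_k,S_k,T_k$ are within distance 1 of the plain label of $R_k$. The stored rate at capture was at least 1, so accepted rates are at least $1/5$. By Eq. 6, each of these visits after release increases $\log(m(T_k)/m(S_k))$ by at least $L/5$, while $m(R_k)/m(S_k)$ keeps decreasing. This proves (b).

When $m(R_{k+2})$ first reaches $\delta$, the bound on the moves gives
$$\bar\xi\le(k+1.07)K,\qquad2L\eta^*/H\le0.07K,$$
where $\eta^*$ is the stored rate. From then on, while $\bar\xi\le(k+2)K$, the pull lies between $(k+2)K-1$ and $2L$. The quantity $\log(m(R_{k+2})/m(T_k))$ is at least $-\log K$ and increases by at least $\eta L$ per visit.

Consider the visits needed to bring this quantity to at least $K$. All but the last have total rate at most $2K/L\le1$. The last therefore has rate at most $\max(\eta^*,\rho)$. Together they move $\bar\xi$ by at most $0.08K$. So $\bar\xi$ stays below $(k+2)K$, and by Lemma 2 it ends above $(k+1)K-1$. The groups before $T_k$ only lose mass relative to $T_k$, and those after $R_{k+2}$ are negligible. This gives the bounds on the position.

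Over the whole transit, $\sum\eta/(H+\eta)=O(K/L)$. Hence $H\le3\sqrt K\Lambda$, and all stored rates are $O(KH/L)=o(\Lambda)$. Since $\delta^2e^{-z}\le2/\Lambda$, the load is $o(1)$. Stage $k+2$ was negligible before the transit, and Lemma 3(a) keeps it fresh during the transit. The example is therefore settled. □

## Appendix B. Failure to Converge: Proof of Theorem 2

Take $C=1$ and six labels with
$$(g,b)=(0,0),\quad(3,0),\quad(\pm1,2),\quad(\pm1.05,1.96).$$
Then $w^1=1/2$, $Q(\mathbf u^1)=-1.195$ and $Q(\mathbf u^*)=-2$. By scaling, we may take $\eta=\eta^{\rm ini}$ as large as we wish. Here $o(1)$ refers to $\eta\to\infty$, uniformly in $t$.

We show by induction that every first trial is accepted and that $|w^{t+1}-(-1)^t|\le e^{-\eta t/100}$. If this holds before step $t$, then the first trial at step $t$ is proportional to $\exp(\eta(h_tb-\theta_tg))$, where
$$h_t=20(\rho^t-1),\qquad\theta_t=\sum_{s=1}^t\rho^{s-1}w^s=-\tfrac1{82}+(-1)^{t-1}\tfrac{20}{41}\rho^t+o(1).$$

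The label $g=(-1)^t$ has score $h_tb-\theta_tg=2h_t+|\theta_t|$. The label $g=1.05(-1)^t$ trails it by $\gamma_t=0.04h_t-0.05|\theta_t|$. Substitution gives $\gamma_1=0.015$ and $\gamma_t-\gamma_{t-1}\ge0.03$ for $t\ge2$. Every other label trails by at least $\min\{2|\theta_t|,\,2h_t-2|\theta_t|\}\ge\gamma_t+0.7$.

The trial therefore satisfies the claimed bound on $w^{t+1}$, and has value
$$-\tfrac32+(0.09+o(1))e^{-\eta\gamma_t}.$$
This is strictly below the preceding value, so the trial is accepted. All values exceed $-3/2$. □

## Appendix C. A Tower Upper Bound: Proof of Theorem 3

Rescale the features so that $C=1$. Let $P$ denote a polynomial in $M$ that may change from line to line. Call a step *quiet* if it decreases $Q$ by at most $\zeta$.

For $s\le1/P$ we have $\mathbf u_i(s)\ge\mathbf u_i/e$ coordinatewise. Since $\eta_{\min}\ge1/P$, Eq. 2 gives $G\ge\mathrm{Var}_{\mathbf u_i}(\nabla_i)/P$. By Eq. 3, a quiet step on example $i$ satisfies
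$$\|\Delta\mathbf w\|\le d_0,\qquad\sum_yu_{i,y}|\nabla_{i,y}-\lambda_i|\le d_0,\tag{10}$$
where $\lambda_i=\mathbf u_i\cdot\nabla_i$ and $d_0=P\sqrt\zeta$. Skipped visits satisfy this too.

We claim that in any stretch of quiet steps visiting at most $m$ examples, the values of $\mathbf w$ have diameter at most $d_m=2^{n|\mathcal Y|}Pd_{m-1}^{1/4}$, provided $d_{m-1}\le1$. The case $m=0$ is trivial.

For the inductive step, call a time *early* if every example visited in the stretch still has a visit ahead of it in the stretch. The remaining times involve at most $m-1$ examples, so they contribute at most $d_{m-1}+d_0$. Between an early time and the next visit to $i$, the block $\mathbf u_i$ is unchanged and $\mathbf w$ moves by at most $d_{m-1}$. So at early times the second inequality of Eq. 10 holds for all visited examples, with $d=Pd_{m-1}$ in place of $d_0$.

Define the *type* of an early time as the set of pairs $(i,y)$, with $i$ visited in the stretch, for which $|\nabla_{i,y}-\lambda_i|\le\sqrt d$. Each visited example has mass at most $\sqrt d$ outside this set. Two early times of the same type therefore satisfy
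$$\|\mathbf w-\tilde{\mathbf w}\|^2=\sum_{i,y}\big((\nabla_{i,y}-\lambda_i)-(\tilde\nabla_{i,y}-\tilde\lambda_i)\big)(u_{i,y}-\tilde u_{i,y})\le P\sqrt d.$$
To connect any two early times, jump to the last time between them that has the current type, take one step, and repeat. This uses at most $2^{n|\mathcal Y|}$ jumps and steps, proving the claim.

The recurrence gives $d_n\le(2^{M^2}P)^{4/3}d_0^{4^{-n}}$. We can thus choose $\zeta=2^{-2^{O(M)}}$ so that, in any quiet stretch, each gradient entry varies by at most $\alpha=\varepsilon/(4n)$.

Suppose all steps between $t$ and $2^t$ are quiet, with $t\ge P$. At time $t$, all log-ratios of probabilities are at most $P\rho^t$. During the window, each example accumulates total rate at least $(2^t/(2n)-t)/P$. If a label's final gradient exceeds the smallest in its block by more than $3\alpha$, it exceeded that label's gradient by at least $\alpha$ throughout. Its final mass is therefore at most
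$$\exp\big(P\rho^t-\alpha(2^t/(2n)-t)/P\big).$$
For large enough polynomial $t$, convexity now gives, at the end of the window,
$$Q(\mathbf u)-Q(\mathbf u^*)\le\sum_i\big(\lambda_i-\min_y\nabla_{i,y}\big)\le4n\alpha=\varepsilon.$$

The range of $Q$ is at most $P$, so at most $P/\zeta$ steps are not quiet. Hence some window $[\mathrm{tow}(j),\mathrm{tow}(j+1))$ with $P\le j\le2^{2^{O(M)}}$ is quiet. □

## Appendix D. The Log-Linear Case: Proof of Theorem 4

Here $P$ denotes a polynomial in the parameters of the theorem, and $\|\cdot\|_o$ is the largest entry of a vector minus its smallest. Put
$$q_{i,y}=b_{i,y}-\mathbf g_{i,y}\cdot\mathbf w/C,\qquad\mathbf p_i\propto e^{\mathbf q_i},\qquad\mathbf r_i=\log\mathbf u_i-\mathbf q_i,\qquad\Gamma_i=D[\mathbf u_i\|\mathbf p_i].$$
The range of $Q$, $\|\mathbf q_i\|_o$ and $\log(1/p_{i,y})$ are all at most $P$. The block gradient is $\mathbf r_i$ up to a constant, so a trial has $\mathbf u_i'\propto\mathbf p_ie^{(1-\eta)\mathbf r_i}$. Expanding the quadratic term gives
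$$Q(\mathbf u)-Q(\mathbf u')=\Gamma_i-D[\mathbf u_i'\|\mathbf p_i]-\frac{\|\Delta\mathbf w\|^2}{2C},\qquad Q(\mathbf u)-Q(\mathbf u^*)\le\sum_i\Gamma_i.\tag{11}$$

**Rates and residuals stay polynomial.** Suppose a rate $\eta\ge3/2$ is accepted. Nonnegativity of $D[\mathbf u_i\|\mathbf p_i]$ and $D[\mathbf u_i'\|\mathbf p_i]$ gives $\mathbf r_i\cdot\mathbf u_i\ge\max\mathbf r_i-P$ and $\mathbf r_i\cdot\mathbf u_i'\le\min\mathbf r_i+P$. Since $G\le P$ by Eq. 3, we get $\|\mathbf r_i\|_o\le P$.

Next, accepting a rate $\eta\ge10/c$ requires $\|\mathbf r_i\|_o\ge c/10$. Otherwise, for $s\le10/c$, the variance in Eq. 2 is within a factor $e$ of its initial value $V>0$. The decrease in $Q$ is at most $\Gamma_i$, which is at most the linear gain at rate 1, hence at most $eV$. But $cG\ge10V/e>eV$.

Suppose two successive unskipped visits to $i$ accept rates $\eta$ and $\eta'\ge20/c$. Then $\eta\ge10/c$. The residual at the second visit has $\|\mathbf r_i\|_o\ge(\eta-1)c/10-P$, and also $\|\mathbf r_i\|_o\le P$. Thus $\eta'\le\rho\eta\le P$, and all accepted rates are at most $P$.

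A step with $\eta\ge3/2$ consequently leaves $\|\log\mathbf u_i'\|_o\le P$. A step with $\eta<3/2$ gives
$$\|\log\mathbf u_i'\|_o\le|1-\eta|\,\|\log\mathbf u_i\|_o+\eta\|\mathbf q_i\|_o\le\max\{\|\log\mathbf u_i\|_o,\ 3\|\mathbf q_i\|_o\}.$$
Hence $\|\mathbf r_i\|_o\le P$ at all times.

**Progress in a window.** Divide time into windows of $W=P\log(1/\varepsilon)$ steps. Consider a window in which $Q$ decreases by $\zeta$. By Eq. 3 and Cauchy–Schwarz, the changes in each $\mathbf q_i$ have total size at most $\omega=P\sqrt{W\zeta}$ in $\|\cdot\|_o$.

If $\mathbf q_i$ changes by a vector $\mathbf h$, Pinsker's inequality and Hoeffding's lemma give
$$D[\mathbf u_i\|\mathbf p_i']=\Gamma_i+\mathbf h\cdot(\mathbf p_i-\mathbf u_i)+D[\mathbf p_i\|\mathbf p_i']\le\big(\sqrt{\Gamma_i}+\|\mathbf h\|_o\big)^2.$$
By Eq. 11, an accepted update of $\mathbf u_i$ does not increase its divergence from the current $\mathbf p_i$. Thus $\sqrt{\Gamma_i}$ increases by at most $\omega$ over any part of the window.

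There are two cases for each example. Suppose first that it has a skipped visit, or accepts a rate of at least 1. At that visit $\Gamma_i\le\zeta/c$, by Eqs. 2 and 3. So $\sqrt{\Gamma_i}\le\sqrt{\zeta/c}+\omega$ at the end of the window.

Otherwise, each of its $v_i$ visits multiplies $\mathbf r_i$ by a factor in $[0,1-\eta_{\min}]$, apart from constants and the changes in $\mathbf q_i$. At the end,
$$\sqrt{\Gamma_i}\le\|\mathbf r_i\|_o\le P(1-\eta_{\min})^{v_i}+\omega.$$

Call the window *good* if $P(1-\eta_{\min})^{v_i}\le\sqrt{\varepsilon/(4n)}$ for every $i$. For a suitable $W$, windows are good independently, each with probability at least $1/2$. By Eq. 11, the error at the end of a good window is at most $PW\zeta+\varepsilon/2$.

If that error still exceeds $\varepsilon$, the window has removed a fraction at least $1/(2PW+1)$ of the error. So $PW\log(1/\varepsilon)$ good windows suffice. The expected number of steps is at most $PW^2\log(1/\varepsilon)=P\log^3(1/\varepsilon)$. □
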